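\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bP}{\mathbf{\Phi}}
\newcommand{\ha}{\hat\alpha}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{Sharp Analysis of Width and Forgetting in Continual Learning\\ under a Deep Network Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Experiments suggest that wide neural networks forget less, and linear models have been used to explain why. We determine the effect of width for the networks themselves. We consider fully connected networks of any fixed depth with a smooth centered activation, in which every layer is trained to convergence on each of $T$ randomly permuted or rotated tasks. For tasks with $n$ examples in dimension $p$ and smallest hidden width $m$, we prove that average forgetting is $O(nT/\min(p,m))$ for $nT$ up to a constant fraction of $\min(p,m)$. For fixed $n$ we find the exact leading constant, to which each layer contributes in inverse proportion to its width. When the last hidden layer is much narrower than the others, we obtain the entire forgetting curve for $T$ proportional to $m$, a regime in which the tangent kernel changes by order one. The network eventually does worse on its old tasks than the zero predictor, although its hidden layers still retain them.
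\end{abstract}

\section{Introduction}

A neural network that is trained on one task after another tends to lose its earlier skills, an effect known as catastrophic forgetting \citep{french}. A standard way to measure it is to create many tasks from one dataset by permuting the input coordinates \citep{kirk}. Before asking what a dedicated algorithm can achieve on such a sequence, one would like to know how many tasks plain gradient training retains, and how this number depends on the size of the network.

The experimental evidence is mixed. \citet{mirzadeh} and \citet{gh23} found that width reduces forgetting. \citet{guha} found that the gain levels off, and \citet{wenger} that it can disappear when each task is trained to convergence. \citet{graldi} attribute such differences to the parameterization, using experiments and dynamical mean field theory.

Sharp mathematical results have mostly concerned linear models \citep{evron,lin,joint}. Our starting point is \citet{gh25}, who show that a linear model trained on two tasks related by a random rotation forgets at most $O(\sqrt{n/p})$, and who ask for an analysis of neural networks. For networks, \citet{bennani}, \citet{doan} and \citet{hidekel} express forgetting through a fixed neural tangent kernel \citep{jacot}. \citet{lee} and \citet{shan} use statistical mechanics, and \citet{homog} study convergence for homogeneous networks. Two works bound forgetting in terms of finite width. \citet{guha} assume a power law for the distance that the weights travel. \citet{taheri} analyze the training dynamics for one hidden layer with quadratic activation and frozen output weights, on XOR cluster data. In our notation they need width of order $p^8T^4$, with $T$ polylogarithmic in $p$. To our knowledge, the correct dependence of forgetting on width has not been established for a nonlinear network.

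In this paper we establish it for networks of any fixed depth in the tangent kernel parameterization. All layers are trained, the output layer is shared by all tasks, and the base dataset need not follow any statistical model. The tasks may be generated by true permutations or by rotations.

Informally, our results are as follows. Let the input dimension be $m_0=p$ and the hidden widths be $m_1\ge\dots\ge m_L=m$. Let $F_T$ be the mean squared change in the predictions on a task between the time it is learned and the end of training, averaged over the $T$ tasks. Then
\begin{align}
F_T&\lesssim \frac{nT}{\min(p,m)} &&\text{if } nT\le c\min(p,m),\label{i1}\\
F_T&\sim \frac T2\sum_{\ell=0}^L\frac{c_\ell}{m_\ell} &&\text{if } 1\ll T\ll\min(p,m),\label{i2}\\
F_T&\to \mathcal F(\tau) &&\text{if } T=\lfloor\tau m\rfloor\text{ and } m\ll\min(p,m_{L-1}).\label{i3}
\end{align}
In the last two statements $n$ is fixed, and the constants $c_\ell>0$ and the function $\mathcal F$ are explicit. By \eqref{i1} and \eqref{i2}, the number of tasks that can be learned before forgetting sets in is proportional to the size of the narrowest layer, counting the input. By \eqref{i3}, forgetting becomes total after that point when the last hidden layer is the bottleneck, however many parameters the other layers have.

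Two observations drive the proofs. First, tasks interfere only through the block triangular parts of the feature Gram matrices, whose operator norms can be propagated through the layers with no logarithmic loss. Second, the features move very little during one task, but this movement pushes the output weights in a consistent direction, and over $m$ tasks it has a leading-order effect. We also use several known ideas: convergence through the last hidden layer \citep{du,nguyen}, propagation of near-orthogonality by centered activations \citep{fan}, Gaussian conditioning for the backward pass \citep{yang}, finite-width corrections to kernel dynamics \citep{huang}, and differential equations for order parameters \citep{saad}.

Section \ref{sec:model} defines the model, Section \ref{sec:main} states the theorem, and Section \ref{sec:disc} discusses its limits. The proofs are in Appendix \ref{app}.

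\section{Deep Network Model}\label{sec:model}

\subsection{Single-Task Network Model}

Let $L\ge1$, $m_0=p$, $m_1\ge\dots\ge m_L=m$, $m_{L+1}=1$ and $N=\min(p,m)$. The parameters are $\theta=(W_1,\dots,W_{L+1})$ with $W_\ell\in\R^{m_\ell\times m_{\ell-1}}$, and
\[
\phi^0=x,\qquad h^\ell=W_\ell\phi^{\ell-1},\qquad \phi^\ell=\sigma(h^\ell)/\sqrt{m_\ell},\qquad f(\theta,x)=h^{L+1}.
\]
We call $W_{L+1}$ the readout. The initialization $\theta_0$ has independent $\N(0,1)$ entries. A task is a matrix $X\in\R^{p\times n}$ with unit columns and a label vector $y\in[-1,1]^n$. It is learned by gradient flow on $\frac12\|f(\theta,X)-y\|^2$ in all of the parameters.

The results involve the usual infinite-width kernels. Put $\Sigma^0=\Theta^1=X^\top X$ and, with $g\sim\N(0,\Sigma^{\ell-1})$ and $\circ$ the entrywise product,
\[
\Sigma^\ell=\E\,\sigma(g)\sigma(g)^\top,\qquad \dot\Sigma^\ell=\E\,\sigma'(g)\sigma'(g)^\top,\qquad \Theta^{\ell+1}=\Sigma^\ell+\dot\Sigma^\ell\circ\Theta^\ell .
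\]
Write $\Sigma=\Sigma^L$ and $\Lambda=\dot\Sigma^L\circ\Theta^L$. For $q\ge0$ define
\[
K(q)=\Sigma+q\Lambda,\qquad A(q)=K(q)^{-1}(yy^\top+q\Sigma)K(q)^{-1}.
\]
Here $K(q)$ is the tangent kernel when the readout has mean square $q$, and $A(q)$ is the second moment of the kernel regression coefficients on a new task.

\subsection{Many-Task Network Model}

Tasks $(X_t,y_t)$, $t=1,\dots,T$, arrive in order. Let $\theta_t$ be the limit of gradient flow on task $t$ started from $\theta_{t-1}$. If there is no limit we put $\theta_t=\theta_{t-1}$. Each task also has $n$ unit probe inputs $X_t'$, which may be its training inputs or held-out inputs. Average forgetting is
\[
F_T=\frac1{nT}\sum_{s=1}^T\|f(\theta_T,X_s')-f(\theta_s,X_s')\|^2 .
\]
If $X_s'=X_s$ and each task is fit exactly, this is the final mean squared error over all tasks. For held-out probes, $\sqrt{F_T}$ bounds the change in root mean squared test error.

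In the random task model, $X_t=O_tX$, $X_t'=O_tX'$ and $y_t=y$. The orthogonal matrices $O_t$ are i.i.d.\ and independent of $\theta_0$.

\section{Main Result}\label{sec:main}

Our theorem answers three questions about the random task model:
\begin{itemize}
\item How much width is enough to learn and retain $T$ tasks?
\item How much forgetting is due to each layer?
\item What happens once the number of tasks is comparable to the width?
\end{itemize}

\begin{assumption}\label{as:act}
The derivative $\sigma'$ is bounded and Lipschitz. For $g\sim\N(0,1)$ we have $\E\sigma(g)=0$, $\E\sigma(g)^2=1$ and $\mu:=\E\sigma'(g)\ne0$.
\end{assumption}

\begin{assumption}\label{as:data}
We have $s_{\min}(X)\ge1/\kappa$, and one of the following holds.
\begin{itemize}
\item Rotations: $O_t$ is uniform on the orthogonal group, and $\|[X,X']\|\le\kappa$.
\item Permutations: $O_t$ is a uniform permutation matrix, each column of $[X,X']$ sums to zero, and each row has norm at most $\kappa/\sqrt p$.
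\end{itemize}
\end{assumption}

Assumption \ref{as:act} covers tanh, softplus, ELU and GELU after centering and scaling. The permutation case covers any linearly independent centered images with entries of size $O(p^{-1/2})$, with $\kappa$ depending on $n$. In the rotation case $n$ may be proportional to $p$ while $\kappa$ stays bounded.

To describe the forgetting curve, let $q(s)$ solve
\begin{equation}\label{ode}
q'=y^\top K(q)^{-1}y-q\tr\big(K(q)^{-1}\Sigma\big),\qquad q(0)=1,
\end{equation}
and put
\[
\gamma(q)=\tr\big(K(q)^{-1}\Sigma\big)-\tfrac12\tr\big(\Lambda A(q)\big),\qquad \lambda(s,\tau)=\exp\Big(-\int_s^\tau\gamma(q(s'))\,ds'\Big).
\]

\begin{theorem}\label{main}
Let Assumptions \ref{as:act} and \ref{as:data} hold.

\textup{(i)} There are $c,C>0$, depending only on $L,\sigma,\kappa$, with the following property. If $nT\le cN$, then with probability at least $1-Ce^{-nT}$ every task is fit exactly when it is trained, and $F_T\le CnT/N$.

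\smallskip\noindent
In the next two parts $L,\sigma,\kappa,n,y$ and $X^\top X$ are fixed, and limits are in probability.

\textup{(ii)} If $T\to\infty$ and $T/N\to0$, then $F_T/(T\Gamma)\to1/2$, where
\begin{equation}\label{rate}
\Gamma=\sum_{\ell=0}^L\frac{(L-\ell+1)^2\,\mu^{4(L-\ell)}\,\tr\big(A(1)\Sigma^\ell\big)}{m_\ell}.
\end{equation}

\textup{(iii)} Let $X'=X$ and $T=\lfloor\tau m\rfloor$ with $\tau>0$ fixed. If $m\to\infty$ and $m/\min(p,m_{L-1})\to0$, then with probability tending to one every task is fit exactly when it is trained, and
\begin{equation}\label{curve}
F_T\to\mathcal F(\tau)=\frac1\tau\int_0^\tau\Big[(1-\lambda(s,\tau))^2\frac{\|y\|^2}n+q(\tau)-\lambda(s,\tau)^2q(s)\Big]ds .
\end{equation}
If $y\neq0$, then \eqref{ode} has a unique equilibrium $q_*>0$, and $\mathcal F(\tau)\to\|y\|^2/n+q_*$ as $\tau\to\infty$. On the other hand, if each task $s$ is evaluated with the hidden layers of $\theta_T$ and the readout of $\theta_s$, then the mean squared error over all tasks tends to zero for every $\tau$.
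\end{theorem}

Part (i) needs width only linear in the total number of examples. It follows from Theorem \ref{general}, which applies to deterministic sequences of nearly orthogonal tasks with arbitrary labels.

Part (ii) shows that the order $T/N$ is sharp. Indeed, it holds along every admissible sequence, so there is $\epsilon>0$ such that $F_T\ge cT/N$ with probability at least $0.99$ whenever $1/\epsilon\le T\le\epsilon N$. Formula \eqref{rate} is the same for training and held-out probes. It also gives a precise form of diminishing returns: widening the network helps until the term $\ell=0$, which depends only on the input dimension, dominates.

In part (iii), the predictions on a task learned at time $s$ are multiplied by $\lambda(s,\tau)$ and corrupted by noise. The limit $\|y\|^2/n+q_*$ exceeds the error $\|y\|^2/n$ of the zero predictor. The network is not described by its linearization here. The readout moves by an amount comparable to its norm, the kernel follows $K(q(s))$, and the second term of $\gamma$ comes from the movement of the features within each task.

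\section{Discussion and Conclusion}\label{sec:disc}

Width alone protects a deep network from forgetting on permuted tasks, for a number of tasks proportional to its narrowest layer. With all layers of size $m$, this is of order $m$, although there are of order $m^2$ parameters. Part (iii) shows what is lost in the bottleneck case. The hidden layers store each task relative to the readout that was in use at the time, and later tasks move the readout away. This agrees with experiments in which forgetting is concentrated near the output \citep{ramasesh} and old tasks can be recovered by linear probes \citep{davari}.

The theorem has limits. It concerns gradient flow, one output, and the tangent kernel parameterization. It does not cover the standard ReLU, which is neither smooth nor centered. Centering matters because otherwise the infinite-width kernel between different tasks does not vanish. Parts (ii) and (iii) hold $n$ fixed. Finally, for equal widths we determine only the initial part of the forgetting curve. The rest of that curve remains open.

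\appendix
\section{Proofs}\label{app}

Constants $c,C$ depend only on $L,\sigma,\kappa$, and in asymptotic statements also on the other fixed quantities. The norm $\|\cdot\|$ is the Euclidean or operator norm. We write $W_\ell(t)$ for the weights of $\theta_t$, and $\E_t$ for expectation given $\theta_0,O_1,\dots,O_t$.

Let $H^\ell(\theta,X)$ and $\Phi^\ell(\theta,X)$ have the vectors $h^\ell$ and $\phi^\ell$ as columns. At initialization we abbreviate
\[
\Phi_t^\ell=\Phi^\ell(\theta_0,X_t),\quad \Phi_t'^\ell=\Phi^\ell(\theta_0,X_t'),\quad \bar\Phi_t^\ell=[\Phi_t^\ell,\Phi_t'^\ell],\quad \bP^\ell=[\bar\Phi_1^\ell,\dots,\bar\Phi_T^\ell],\quad\bX=\bP^0 .
\]
Let $\U$ keep the entries of a matrix whose row belongs to an earlier task than their column, and set the others to zero. The \emph{overlap} at layer $\ell$ is
\[
\vartheta_\ell=\|\U(\bP^{\ell\top}\bP^\ell)\|.
\]

We freely use Gaussian concentration, Bernstein's inequality and net arguments \citep{vershynin}, together with two further results.
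\begin{itemize}
\item[(F1)] If $z$ is a centered $b$-Lipschitz function of a standard Gaussian vector, then for every matrix $Q$ \citep{adamczak},
\[
\Prob(|z^\top Qz-\E z^\top Qz|>s)\le2\exp\big(-c\min\{s^2/(b^4\|Q\|_F^2),\,s/(b^2\|Q\|)\}\big).
\]
\item[(F2)] If $w$ is a uniformly permuted vector and the functions $\psi_k\ge0$ are all nondecreasing or all nonincreasing, then $\E\prod\psi_k(w_k)\le\prod\E\psi_k(w_k)$ \citep{joag}.
\end{itemize}

\begin{lemma}\label{inputs}
Under Assumption \ref{as:data}, let $nT\le p$ and $z\ge1$. With probability at least $1-Ce^{-z^2nT}$, we have $\|\bX\|\le Cz$ and $\vartheta_0\le Cz^2\sqrt{nT/p}$.
\end{lemma}

\begin{proof}
Put $\bar X=[X,X']$. For all vectors $a,b$,
\begin{equation}\label{subg}
\E\exp\langle a,O_t\bar Xb\rangle\le\exp(\kappa^2\|a\|^2\|b\|^2/p).
\end{equation}
For rotations this is the standard bound on the sphere. For permutations, $\bar Xb$ sums to zero and has entries bounded by $\kappa\|b\|/\sqrt p$. Split $a$ into its positive and negative parts, and apply Cauchy--Schwarz, (F2) and Hoeffding's lemma.

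Independence and a net argument now bound $\|\bX\|$. For unit vectors $a,b$ with blocks $a_t,b_t$,
\[
a^\top\U(\bX^\top\bX)b=\sum_t\Big\langle\sum_{s<t}O_s\bar Xa_s,\;O_t\bar Xb_t\Big\rangle .
\]
Delete term $t$ if the first $t-1$ blocks of $\bX$ have norm above $Cz$. By successive conditioning and \eqref{subg}, the resulting sum is subgaussian with variance proxy $Cz^2/p$. A union bound over nets of size $e^{CnT}$ finishes the proof.
\end{proof}

\begin{lemma}\label{init}
Fix inputs with $\|\bX\|\le\kappa$, and let $nT\le\kappa m$. With probability at least $1-Ce^{-nT}$, for $1\le\ell\le L$,
\[
\|W_{\ell+1}(0)\|\le C\sqrt{m_\ell},\quad\|\bP^\ell\|\le C,\quad\vartheta_\ell\le C\big(\vartheta_0+\sqrt{nT/m_\ell}\big),\quad\|f(\theta_0,\bX)\|\le C\sqrt{nT}.
\]
If also $nT\le cm$ and $s_{\min}(X_t)\ge1/\kappa$ for all $t$, then $s_{\min}(\Phi_t^L)\ge c$ for all $t$ with the same probability. For random tasks with $nT\le N$, every fixed moment of $\|\bP^\ell\|$, $\sqrt{N/(nT)}\,\vartheta_\ell$ and $\|f(\theta_0,\bX)\|/\sqrt{nT}$ is bounded.
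\end{lemma}

\begin{proof}
The bound on the weights is standard. Let $e^\ell$ list the column norms of $\bP^\ell$ minus one, so that $e^0=0$. Condition on $\Phi=\bP^{\ell-1}$ and put $b=1+\|\Phi\|+\|e^{\ell-1}\|$. The rows of $\sqrt{m_\ell}\,\bP^\ell$ are independent copies of $z=\sigma(\Phi^\top w)$, a $Cb$-Lipschitz function of a standard Gaussian $w$. Put $\nu=\E z$. Assumption \ref{as:act} gives
\[
|\nu_i|+|(\E z_i^2)^{1/2}-1|\le C|e_i^{\ell-1}|.
\]
So $z$ is $Cb$-subgaussian, and $\|\bP^\ell\|\le Cb$ with the stated probability. The map $W_\ell\mapsto e^\ell$ is $Cb/\sqrt{m_\ell}$-Lipschitz. Hence $\E(e_i^\ell)^2\le C(e_i^{\ell-1})^2+Cb^2/m_\ell$, and concentration gives $\|e^\ell\|\le C\|e^{\ell-1}\|+Cb\sqrt{nT/m_\ell}$. By induction $b\le C$ and $\|e^\ell\|\le C\sqrt{nT/m_\ell}$.

For unit vectors $a,a'$ we have $a^\top\U(zz^\top)a'=z^\top Qz$, where $Q=\U(aa'^\top)$ has $\|Q\|_F\le1$. Apply (F1) to the concatenated centered rows with the matrix $I\otimes Q$, and apply Gaussian concentration to the terms that are linear in $z-\nu$. A net argument gives
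\begin{equation}\label{mask}
\|\U(\bP^{\ell\top}\bP^\ell-\E zz^\top)\|\le Cb^2\sqrt{nT/m_\ell}.
\end{equation}
Let $w_s$ be a standard Gaussian with correlation $s$ to $w$. Gaussian interpolation gives
\begin{equation}\label{cov}
\E zz^\top=\nu\nu^\top+S\circ\Phi^\top\Phi,\qquad S=\int_0^1\E\,\sigma'(\Phi^\top w)\sigma'(\Phi^\top w_s)^\top ds .
\end{equation}
The matrix $S$ is positive semidefinite, because $w$ and $w_s$ are conditionally i.i.d.\ given a common component. Its diagonal is bounded. Schur's inequality $\|S\circ M\|\le\|M\|\max_iS_{ii}$ therefore gives $\|\U(\E zz^\top)\|\le\|\nu\|^2+C\vartheta_{\ell-1}$. The overlap bound follows by induction.

Estimate \eqref{mask} also holds for the mask that keeps the diagonal blocks. Projecting $z$ onto linear functions of $w$ gives $\E zz^\top\succeq D\Phi^\top\Phi D$, where $D=\diag\E\sigma'(\Phi^\top w)=\mu I+O(\|e^{\ell-1}\|)$. These two facts propagate the bound on $s_{\min}$. The outputs are conditionally Gaussian with covariance $\bP^{L\top}\bP^L$, which bounds them.

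Each conditional estimate above is polynomial in $b$ and has exponential tails. Integrating these tails and those of Lemma \ref{inputs} gives the moment bounds.
\end{proof}

The same projection shows that $\Sigma^\ell\succeq\mu^{2\ell}X^\top X\succ0$, and hence $\Lambda\succ0$.

Call $\theta$ \emph{tame} if $\|W_{\ell+1}\|\le C\sqrt{m_\ell}$ for $1\le\ell\le L$. The vectors $\delta^\ell=\partial f/\partial h^\ell$ are then bounded. Put $\iota_0=0$ and $\iota_\ell=m_\ell^{-1/2}$ for $\ell\ge1$. For tame $\theta$, any $\tilde\theta$ and any inputs, induction on $\ell$ gives
\begin{equation}\label{lip}
\begin{gathered}
\|H^\ell(\theta)-H^\ell(\tilde\theta)\|_F\le C\sum_{k<\ell}\|(W_{k+1}-\tilde W_{k+1})\Phi^k(\tilde\theta)\|_F,\\
\|\Phi^\ell(\theta)-\Phi^\ell(\tilde\theta)\|_F\le C\iota_\ell\|H^\ell(\theta)-H^\ell(\tilde\theta)\|_F .
\end{gathered}
\end{equation}
Let $\theta_t(v)$, $v\ge0$, be the flow on task $t$, and let $r_t(v)=y_t-f(\theta_t(v),X_t)$. Define
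\[
V^\ell_{s,t}=W_{\ell+1}(t)-W_{\ell+1}(s),\quad d_t=\sum_{\ell<L}\|V_{0,t-1}^\ell\Phi_t^\ell\|_F,\quad\rho_t=\|r_t(0)\|+d_t,\quad\varrho_t^2=\sum_{s\le t}\rho_s^2 .
\]

\begin{lemma}\label{flow}
Suppose $\|\bP^\ell\|\le C$ for all $\ell$. If $\theta_{t-1}$ is tame, $s_{\min}(\Phi_t^L)\ge c$, and $\rho_t/\sqrt m$ is below a small constant, then $\|r_t(v)\|\le e^{-cv}\rho_t$ and
\begin{equation}\label{within}
\|\theta_t(v)-\theta_{t-1}\|+\max_{\ell\le L}\|H^\ell(\theta_t(v),X_t)-H^\ell(\theta_0,X_t)\|_F\le C\rho_t .
\end{equation}
If these hypotheses hold for tasks $1,\dots,t$, then $\|V_{s,t}^\ell\|_F\le C\varrho_t(1+\iota_\ell\varrho_t)$ for $s\le t$, and
\begin{equation}\label{accum}
\Big(\sum_{s\le\min(t+1,T)}\|V^\ell_{0,s-1}\bar\Phi_s^\ell\|_F^2+\sum_{s\le t}\|V^\ell_{s,t}\bar\Phi_s^\ell\|_F^2\Big)^{1/2}\le C\varrho_t(\vartheta_\ell+\iota_\ell\varrho_t).
\end{equation}
\end{lemma}

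\begin{proof}
Write $\Phi^\ell(v)=\Phi^\ell(\theta_t(v),X_t)$, and let $\Psi_t^\ell(v)$ have columns $r_{t,i}(v)\delta_i^{\ell+1}(v)$. Then $\dot W_{\ell+1}=\Psi_t^\ell\Phi^\ell(v)^\top$ and $\dot r_t=-K_t(v)r_t$, where the tangent kernel satisfies $K_t(v)\succeq\Phi^L(v)^\top\Phi^L(v)$.

As long as $\|\theta_t(v)-\theta_{t-1}\|\le c'\sqrt m$ for a small $c'$, the parameters are tame, and \eqref{lip} keeps each $\Phi^\ell(v)$ within a small constant of $\Phi_t^\ell$. During this time $K_t(v)\succeq cI$ and $\|\dot\theta\|\le C\|r_t\|$. So the path has length at most $C\rho_t<c'\sqrt m$ and never leaves the ball. With \eqref{lip} this proves \eqref{within}.

Integrating the flow gives $V^\ell_{t-1,t}=B_t^\ell\Phi_t^{\ell\top}+E_t^\ell$, where
\[
B_t^\ell=\int_0^\infty\Psi_t^\ell\,dv,\qquad E_t^\ell=\int_0^\infty\Psi_t^\ell\,(\Phi^\ell(v)-\Phi_t^\ell)^\top dv .
\]
We have $\|B_t^\ell\|_F\le C\rho_t$ and $\|E_t^\ell\|_F\le C\iota_\ell\rho_t^2$. The $B$ terms in $V^\ell_{s,t}$ total at most $C\varrho_t\|\bP^\ell\|$. In \eqref{accum}, they form the product of $[B_1^\ell,\dots,B_t^\ell]$ with a submatrix of $\U(\bP^{\ell\top}\bP^\ell)$ or of its transpose, so they contribute at most $C\varrho_t\vartheta_\ell$. In both bounds the $E$ terms contribute at most $C\sum_j\|E_j^\ell\|_F\le C\iota_\ell\varrho_t^2$.
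\end{proof}

\begin{theorem}[Arbitrary Task Sequences]\label{general}
Let Assumption \ref{as:act} hold. Fix any tasks with $\|\bX\|\le\kappa$ and $s_{\min}(X_t)\ge1/\kappa$ for all $t$. If $\varepsilon=\vartheta_0+\sqrt{nT/m}\le c$, then with probability at least $1-Ce^{-nT}$ every task is fit exactly when it is trained, and $F_T\le C\varepsilon^2$.
\end{theorem}

\begin{proof}
Work on the event of Lemma \ref{init}. If Lemma \ref{flow} applies to the first $t$ tasks and $\theta_t$ is tame, then \eqref{lip} and \eqref{accum} give
\[
\varrho_{t+1}\le C_0\sqrt{nT}+C\varrho_t(\varepsilon+\varrho_t/\sqrt m).
\]
Suppose $\varrho_t\le2C_0\sqrt{nT}$. Then $\|\theta_t-\theta_0\|\le C\sqrt{nT}\le\sqrt m$, so $\theta_t$ is tame. For small $\varepsilon$ we get $\varrho_{t+1}\le2C_0\sqrt{nT}$, and Lemma \ref{flow} applies to task $t+1$. By induction it applies to all tasks.

Put $w_s^\ell=\Phi^\ell(\theta_s,X_s')-\Phi_s'^\ell$. Writing $V_{0,s}=V_{0,s-1}+V_{s-1,s}$, we obtain $\sum_s\|w_s^\ell\|_F^2\le C\iota_\ell^2\varrho_T^2$ from \eqref{lip}--\eqref{accum}. Therefore
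\begin{equation}\label{old}
\Big(\sum_s\|V_{s,T}^\ell\Phi^\ell(\theta_s,X_s')\|_F^2\Big)^{1/2}\le C\varrho_T(\vartheta_\ell+\iota_\ell\varrho_T).
\end{equation}
The right side is at most $C\varepsilon\sqrt{nT}$. Now apply \eqref{lip} with $\theta=\theta_T$ and $\tilde\theta=\theta_s$.
\end{proof}

Theorem \ref{general} and Lemma \ref{inputs} prove Theorem \ref{main}(i). The exact limits need three more lemmas.

\begin{lemma}\label{back}
Let $2\le k\le L+1$, and suppose $M=m_{k-1}\to\infty$ and $m_k/M\to0$. Put $\Delta^\ell=(\partial h^k/\partial h^\ell)^\top$. Fix $O(M)$ unit inputs and a radius that is $o(\sqrt M)$. With probability tending to one, the following hold uniformly over pairs $x,x'$ of these inputs, over $1\le\ell<k$, and over all $\theta$ whose first $k$ layers lie within that radius of initialization. The quantities $\phi^\ell$ and $\Delta^\ell$ are within $o(1)$ of their initial values, and
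\[
\langle\phi^\ell(x),\phi^\ell(x')\rangle=\Sigma^\ell(x,x')+o(1),\qquad\Big\|\Delta^\ell(x)^\top\Delta^\ell(x')-\prod_{j=\ell}^{k-1}\dot\Sigma^j(x,x')\,I\Big\|=o(1).
\]
\end{lemma}

\begin{proof}
At any fixed accuracy, each estimate below fails with probability at most $Ce^{-cM}$. So it suffices to treat one pair. At $\theta_0$, Bernstein's inequality applied layer by layer gives the limit of the inner products. With $D^\ell=\diag\sigma'(h^\ell)$, it also gives $m_\ell^{-1}\tr D^\ell(x)D^\ell(x')=\dot\Sigma^\ell(x,x')+o(1)$.

We have $\Delta^k=I$ and $\Delta^\ell=D^\ell W_{\ell+1}^\top\Delta^{\ell+1}/\sqrt{m_\ell}$. Let $P$ project onto the span of $\phi^\ell(x)$ and $\phi^\ell(x')$. Condition on $W_{\ell+1}P$ and on all other layers, which fixes $\Delta^{\ell+1}$. We may write $W_{\ell+1}=\tilde W+(W_{\ell+1}-\tilde W)P$, where $\tilde W$ is standard Gaussian and independent of the conditioning. Then $G^\ell=\tilde W^\top\Delta^{\ell+1}$ has i.i.d.\ Gaussian rows with bounded covariance. We claim that
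\begin{equation}\label{gauss}
W_{\ell+1}^\top\Delta^{\ell+1}=G^\ell+o(\sqrt{m_\ell}).
\end{equation}
In a basis of the range of $P$, the matrix $PG^\ell$ is Gaussian with bounded covariance and size at most $2\times m_k$. So it is $o(\sqrt M)$. The same holds for $PW_{\ell+1}^\top\Delta^{\ell+1}$ if $\ell+1=k$. Otherwise, downward induction gives $\Delta^{\ell+1}=D^{\ell+1}G^{\ell+1}/\sqrt{m_{\ell+1}}+o(1)$. The matrix $PW_{\ell+1}^\top D^{\ell+1}/\sqrt{m_{\ell+1}}$ is bounded, has rank at most two, and is fixed by the conditioning that defines $G^{\ell+1}$. So the same bound applies again, and \eqref{gauss} follows.

Bernstein's inequality and a net in $\R^{m_k}$ now give
\[
\Delta^\ell(x)^\top\Delta^\ell(x')=\dot\Sigma^\ell(x,x')\,\Delta^{\ell+1}(x)^\top\Delta^{\ell+1}(x')+o(1).
\]

For $\theta$ in the ball, \eqref{lip} shows that $h^\ell$ changes by $o(\sqrt M)$. Thus $\phi^\ell$ changes by $o(1)$, and the change in $D^\ell$ is bounded and is $o(1)$ outside $o(m_\ell)$ coordinates. By a union bound over subsets, any $o(m_\ell)$ rows of $G^\ell$ have norm $o(\sqrt{m_\ell})$. With \eqref{gauss}, downward induction shows that $\Delta^\ell$ changes by $o(1)$.
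\end{proof}

\begin{lemma}\label{pyth}
Let $\eta_1,\dots,\eta_T$ be martingale differences with $\|\E_{t-1}\eta_t\eta_t^\top\|\le\beta$, and let $U_t$ be predictable matrices with $\|U_t\|\le C$. Then
\[
\E\Big(\Big\|\sum_tU_t\eta_t\Big\|^2-\sum_t\|U_t\eta_t\|^2\Big)^2\le CT\beta\sum_t\E\|U_t\eta_t\|^2 .
\]
\end{lemma}

\begin{proof}
The difference equals $2\sum_t\langle U_t^\top\sum_{s<t}U_s\eta_s,\eta_t\rangle$. Its terms are orthogonal, and each has variance at most $C\beta\sum_s\E\|U_s\eta_s\|^2$.
\end{proof}

In such second moment computations, we set adapted coefficients to zero once they violate a bound that holds with high probability. We do not mention this truncation again.

\begin{lemma}\label{fresh}
In the setting of Theorem \ref{main}(iii), let $\chi:\R^n\to\R^k$ be a fixed Lipschitz map with $\E\chi(g)=0$ for $g\sim\N(0,\Sigma^{L-1})$. Let $Y_t$ be obtained by applying $\chi$ to each row of $H^L(\theta_0,X_t)$. For each fixed $R$, uniformly over unit vectors $u\in\R^m$,
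\begin{gather*}
\E_0Y_t^\top u=o_P(1),\qquad\E_0Y_t^\top uu^\top Y_t=\E\chi(g)\chi(g)^\top+o_P(1),\\
\E_0\|Y_t^\top u\|^2\one\{\|Y_t^\top u\|>R\}\le Ce^{-cR^2}+o_P(1).
\end{gather*}
\end{lemma}

\begin{proof}
Put $N'=\min(p,m_{L-1})$ and draw $M$ tasks, where $m\ll M\ll N'$. For a Lipschitz function $\psi$ and independent copies $g_j$ of $g$, define
\[
Q(u)^2=\frac1M\sum_{t\le M}\psi(Y_t^\top u)^2,\qquad Q_*(u)^2=\E\,\psi\Big(\sum_ju_j\chi(g_j)\Big)^2 .
\]
Let $G_t=\Phi_t^{L-1\top}\Phi_t^{L-1}$. Since $\Sigma^{L-1}\succ0$, we can couple $\N(0,G_t)$ and $g$ at $L^2$ distance $C\|G_t-\Sigma^{L-1}\|$. The same coupling at the earlier layers, with moment bounds for i.i.d.\ averages, gives $\E\|G_t-\Sigma^{L-1}\|^2\le C/N'$.

Condition on the tasks and on the first $L-1$ layers. By the coupling, for every $u$ the $L^2$ norm of $Q(u)$ differs from $Q_*(u)$ by at most $C(\frac mM\sum_t\|G_t-\Sigma^{L-1}\|^2)^{1/2}$. This tends to zero in $L^2$. Also, $Q(u)$ is $C\|\bP^{L-1}\|/\sqrt M$-Lipschitz in $W_L$, and $\|\bP^{L-1}\|$ has bounded moments by Lemma \ref{init} applied to the first $L-1$ layers. Since $m\ll M$, the maximum of $|Q-Q_*|$ over any net of size $e^{O(m)}$ tends to zero in $L^2$.

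The choice $\psi=\|\cdot\|$ and a $\frac12$-net show that $\|[Y_1,\dots,Y_M]\|/\sqrt M$ is bounded in $L^2$. This bounds the Lipschitz constant of $Q$ in $u$, and $Q_*$ is Lipschitz as well. Hence $\E\sup_u|Q-Q_*|^2\to0$. Since $\E_0Q(u)^2=\E_0\psi(Y_t^\top u)^2$, we conclude that $\E_0\psi(Y_t^\top u)^2=Q_*(u)^2+o_P(1)$ uniformly in $u$. Affine functions $\psi$ give the first two claims. The function $\psi=(\|\cdot\|-R/2)_+$ gives the third, because $\sum_ju_j\chi(g_j)$ is subgaussian.
\end{proof}

\begin{theorem}[Rate of Forgetting]
Part \textup{(ii)} of Theorem \ref{main} holds.
\end{theorem}

\begin{proof}
Work on the events of Theorem \ref{general} and of Lemma \ref{back} with $k=L+1$. The latter applies because the whole trajectory stays within $C\sqrt T=o(\sqrt m)$ of $\theta_0$. Let $J_t$ and $J_t'$ have as columns the gradients of $f$ at $\theta_0$ on $X_t$ and $X_t'$. A parameter direction $V$ satisfies $\|J_t^\top V\|\le C\sum_\ell\|V_{\ell+1}\Phi_t^\ell\|_F$, and likewise for $J_t'$. In particular $\|[J_1',\dots,J_T']\|\le C$. Jensen's inequality and Lemma \ref{init}, applied to $\lfloor N/n\rfloor$ independent tasks, give
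\begin{equation}\label{second}
\|\E_0\bar\Phi_t^\ell\bar\Phi_t^{\ell\top}\|+\|\E_0J_tJ_t^\top\|+\|\E_0J_t'J_t'^\top\|=O_P(1/N).
\end{equation}

\medskip\noindent\textbf{First we linearize each task.}
Put
\[
\hat r_t(v)=e^{-K(1)v}(y-f(\theta_0,X_t)),\qquad\ha_t(v)=\int_0^v\hat r_t,\qquad\hat\theta_t(v)=\theta_0+J_t\ha_t(v),
\]
and $\ha_t=\ha_t(\infty)$. Define $\hat\Psi_t,\hat B_t,\hat E_t$ as in Lemma \ref{flow}, using $\hat r_t$, the initial vectors $\delta$, and the features at $\hat\theta_t(v)$. They depend only on $\theta_0$ and $O_t$. We omit the layer index.

Let $a_t=C\sum_{\ell\le L}\|V^\ell_{0,t-1}\Phi_t^\ell\|_F+o(1)\rho_t$, with a suitable uniform $o(1)$. By \eqref{accum}, $\sum_ta_t^2=o(T)$. Lemma \ref{back} gives $K_t(v)=K(1)+o(1)$, so Duhamel's formula gives $\|\Psi_t(v)-\hat\Psi_t(v)\|_F\le a_te^{-cv}$. Hence $\theta_t(v)-\hat\theta_t(v)=\theta_{t-1}-\theta_0+O(a_t)$. The features at $\hat\theta_t(v)$ are within $C\|\hat r_t(0)\|/\sqrt m$ of $\Phi_t$. So by \eqref{lip}, the features at $\theta_t(v)$ and at $\hat\theta_t(v)$ differ by $O(a_t/\sqrt m)$. Consequently
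\begin{equation}\label{hats}
\sum_t\|B_t-\hat B_t\|_F^2=o(T),\qquad\sum_t\|E_t-\hat E_t\|_F=o\Big(\frac T{\sqrt N}\Big),\qquad\sum_t\|\hat E_t\|_F^2=O_P\Big(\frac TN\Big).
\end{equation}
The last bound uses the fourth moments of $\hat r_t(0)$.

\medskip\noindent\textbf{Next we linearize the forgetting.}
We claim that
\begin{equation}\label{reduce}
\sum_s\Big\|f(\theta_T,X_s')-f(\theta_s,X_s')-\sum_{t>s}J_s'^\top J_t\ha_t\Big\|^2=o_P(T^2/N).
\end{equation}
Change the layers from $\theta_s$ to $\theta_T$ one at a time, starting at the top. The mean value theorem and Lemma \ref{back} give, for each probe $x$ of task $s$,
\[
f(\theta_T,x)-f(\theta_s,x)=\sum_\ell\big\langle\delta^{\ell+1}(\theta_0,x)+o(1),\,V^\ell_{s,T}\phi^\ell(\theta_s,x)\big\rangle .
\]
By \eqref{old} we may drop the $o(1)$. With $w_s$ as in Theorem \ref{general},
\[
V_{s,T}\Phi(\theta_s,X_s')=\sum_{t>s}\hat B_t\Phi_t^\top\Phi_s'+\sum_{t>s}\big[(B_t-\hat B_t)\Phi_t^\top+E_t-\hat E_t\big]\Phi_s'+\sum_{t>s}\hat E_t\Phi_s'+V_{s,T}w_s .
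\]
The first term yields the sum in \eqref{reduce}. We bound the squared norms of the others, summed over $s$. The second gives $o(T^2/N)$, by \eqref{hats} and the argument for \eqref{accum}. For the third, $\hat E_t$ and $\Phi_s'$ are independent given $\theta_0$. So by \eqref{second}, the ratios $\pi_t^2=\sum_{s<t}\|\hat E_t\Phi_s'\|_F^2/\|\hat E_t\|_F^2$ have sum $O_P(T^2/N)$, and the contribution is at most $(\sum_t\pi_t\|\hat E_t\|_F)^2=O_P(T^3/N^2)$. For the fourth,
\[
\|V_{s,T}w_s\|_F^2\le CT\sum_{t>s}\|\Phi_t^\top w_s\|_F^2+C(T^2/N)\|w_s\|_F^2 .
\]
Here $w_s$ is determined at time $s$ and $\sum_s\|w_s\|_F^2\le CT/N$. So \eqref{second} again gives $O_P(T^3/N^2)$. This proves \eqref{reduce}.

\medskip\noindent\textbf{Next we remove the cross terms.}
Let $g_t=J_t\ha_t\one\{\|\ha_t\|\le T^{1/4}\}$. By the moment bounds, with probability tending to one no truncation occurs. By \eqref{second}, $\bar g=\E_0g_t$ has $\|\bar g\|^2=O_P(1/N)$, and then $T^2\sum_s\|J_s'^\top\bar g\|^2=O_P(T^3/N^2)$ is negligible. Apply Lemma \ref{pyth} given $\theta_0$, with $\eta_t=g_t-\bar g$ and $U_t=[J_1',\dots,J_{t-1}',0,\dots,0]^\top$. Here $\beta=O_P(\sqrt T/N)$ and $\sum_t\E_0\|U_t\eta_t\|^2=O_P(T^2/N)$. Writing $\xi_{st}=\sqrt NJ_s'^\top J_t\ha_t$, we obtain
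\[
nTNF_T=\sum_{s<t}\|\xi_{st}\|^2+o_P(T^2).
\]

\medskip\noindent\textbf{Lastly we compute the constant.}
By Lemma \ref{init}, $\xi_{12}$ has bounded moments. By exchangeability, it suffices to show that $\E\|\xi_{12}\|^2=nN\Gamma+o(1)$ and that $\xi_{12}$ and $\xi_{34}$ are asymptotically independent.

Pass to a subsequence along which the ratios $N/m_\ell$ and the matrix $X'^\top X'$ converge, and $\zeta^0=\sqrt p\,X_1'^\top X_2$ converges in law. Each row of $\zeta^0$ is centered with covariance $\Sigma^0$ for rotations and $\frac p{p-1}\Sigma^0$ for permutations. In \eqref{cov}, entries that join different tasks have $\nu_i\nu_j=O_P(1/N)$ and $S_{ij}\to\mu^2$. Hence
\[
\Phi_1'^{\ell\top}\Phi_2^\ell=\mu^2\,\Phi_1'^{\ell-1\top}\Phi_2^{\ell-1}+m_\ell^{-1/2}\zeta^\ell+o_P(N^{-1/2}),
\]
where $\zeta^\ell$ is a normalized sum of conditionally i.i.d.\ centered matrices. The first four tasks are asymptotically orthogonal at every layer. By Lyapunov's central limit theorem, $\zeta^\ell$ is asymptotically Gaussian with row covariance $\Sigma^\ell$. In the limit it is independent of the earlier layers and of its analogue for tasks $3,4$. Given the hidden layers, $f(\theta_0,X_2)$ and $f(\theta_0,X_4)$ are asymptotically independent $\N(0,\Sigma)$ vectors. Thus in the limit $\ha_2$ is independent of the $\zeta^\ell$ and has second moment $A(1)$.

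By Lemma \ref{back}, inner products of the vectors $\delta^{\ell+1}$ across tasks tend to $\mu^{2(L-\ell)}$. Therefore, up to $o_P(N^{-1/2})$,
\[
J_1'^\top J_2=\sum_{\ell=0}^L\mu^{2(L-\ell)}\Phi_1'^{\ell\top}\Phi_2^\ell=\sum_{\ell=0}^L(L-\ell+1)\mu^{2(L-\ell)}m_\ell^{-1/2}\zeta^\ell .
\]
Both required facts follow. Since $N\Gamma$ is bounded below, the proof is complete.
\end{proof}

\begin{theorem}[Forgetting Curve]
Part \textup{(iii)} of Theorem \ref{main} holds.
\end{theorem}

\begin{proof}
Put $a(q)=\tr(\Sigma A(q))$. Expanding $\tr(K(q)A(q))$ shows that the right side of \eqref{ode} equals $a(q)-2q\gamma(q)$. The first term in \eqref{ode} is nonincreasing and tends to zero, while $q\tr(K(q)^{-1}\Sigma)$ increases strictly from zero. So $q(s)$ converges monotonically to a unique equilibrium $q_*$. If $y\ne0$, then $q_*>0$ and $\gamma(q_*)=a(q_*)/(2q_*)>0$, which gives the limit of $\mathcal F$.

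Write $u_t=W_{L+1}(t)^\top/\sqrt m$, $q_t=\|u_t\|^2$ and $Z_t=\sqrt m\,\Phi_t^L$, and let $Z=[Z_1,\dots,Z_T]$. By Lemmas \ref{inputs}, \ref{init} and \ref{back}, with probability tending to one,
\begin{equation}\label{Z}
\|Z\|\le C\sqrt m,\quad\|\U(Z^\top Z)\|\le Cm,\quad\max_t\|Z_t^\top Z_t/m-\Sigma\|=o(1),\quad\max_{\ell<L}\vartheta_\ell=o(1).
\end{equation}
Fix a small $\epsilon>0$ and put $R=\epsilon^{-1/6}$. We let $m\to\infty$ first and $\epsilon\to0$ afterwards. The notation $Y=O_P(\epsilon^b)$ means that $\limsup_m\Prob(|Y|>z\epsilon^b)\to0$ as $z\to\infty$, uniformly in $\epsilon$. We work with initializations for which the errors in Lemma \ref{fresh} are $o(1)$.

\medskip\noindent\textbf{First we localize.}
Let $t_*$ be the first $t$ for which $t=T$, or $q_t>1+\sup_sq(s)$, or $\|u_t\|_4>\epsilon$. All increments and errors below are set to zero for $t>t_*$. Put $\hat r_t=y-Z_t^\top u_{t-1}$. Lemma \ref{fresh} with $\chi=\sigma$ gives $\sum_t\|\hat r_t\|^2=O_P(m)$, and its tail bound gives $\max_t\|\hat r_t\|=o_P(\sqrt m)$.

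If Lemma \ref{flow} applies to the tasks before $t\le t_*$, then \eqref{lip} and \eqref{accum} for $\ell<L$ give
\[
\rho_t\le\|\hat r_t\|+Cd_t,\qquad\Big(\sum_{s\le t}d_s^2\Big)^{1/2}\le o(1)\,\varrho_{t-1}(1+\varrho_{t-1}/\sqrt m).
\]
By induction, $\varrho_t^2\le4\sum_s\|\hat r_s\|^2$ and Lemma \ref{flow} applies up to $t_*$. Moreover $\sum_td_t^2=o_P(m)$, and the first $L$ layers move by $O_P(\sqrt m)$.

\medskip\noindent\textbf{Next we expand one task to second order.}
Let $h_i(v)$ be the last hidden preactivation of example $i$ along the flow on task $t$, and let $h_i$ be its value at $\theta_0$. Let $D_i(v)$ and $D_i$ be the corresponding matrices $\diag\sigma'$. Let $Z_t(v)$ have columns $\sigma(h_i(v))$. Write $u=u_{t-1}$ and $K=K(q_{t-1})$. The flow satisfies $\dot u(v)=Z_t(v)r_t(v)/m$, so
\[
m(u_t-u)=Z_t\alpha_t+b_t,\qquad\alpha_t=\int_0^\infty r_t\,dv,\qquad b_t=\int_0^\infty(Z_t(v)-Z_t)r_t\,dv .
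\]
We approximate these by
\[
\ha_t=K^{-1}\hat r_t\one\{\|\hat r_t\|\le R\},\qquad\hat b_t=\frac12\sum_{i,j}\Theta^L_{ij}\ha_{t,i}\ha_{t,j}D_iD_ju .
\]
Let $\eta_t=\epsilon^2+d_t+\max_{i,j}|u^\top(D_iD_j-\dot\Sigma^L_{ij}I)u|$. Apply Lemma \ref{fresh} to $\chi_{ij}(g)=\sigma'(g_i)\sigma'(g_j)-\dot\Sigma_{ij}^L$ and the vector $u\circ u$, whose norm is at most $\epsilon^2$. This gives $m^{-1}\sum_t\eta_t^2=O_P(\epsilon^4)$.

By Lemma \ref{back} with $k=L$, or exactly if $L=1$,
\[
\dot h_i(v)=\sum_j\big(\Theta^L_{ij}I+o(1)\big)D_j(v)u(v)\,r_{t,j}(v).
\]
Suppose first that $\|\hat r_t\|\le R$ and $d_t\le1$. Then $u(v)=u+o(1)$ and $\|h_i(0)-h_i\|\le Cd_t$, so $\|h_i(v)-h_i\|_4\le C(R\epsilon+d_t)$. Since $\sigma'$ is Lipschitz, H\"older's inequality gives
\[
\|D_i(v)u(v)-D_iu\|\le CR\eta_t,\qquad\|\sigma(h_i(v))-\sigma(h_i)-D_i(h_i(v)-h_i)\|\le CR^2\eta_t .
\]
Hence $K_t(v)=K+O(R\eta_t)$, and Duhamel's formula gives $r_t(v)=e^{-Kv}\hat r_t+O(R^2\eta_te^{-cv})$. With $\ha(v)=K^{-1}(I-e^{-Kv})\hat r_t$, we get $h_i(v)-h_i=\sum_j\Theta_{ij}^L\ha_j(v)D_ju+O(R^2\eta_t)$. Therefore $\alpha_t=\ha_t+O(R^2\eta_t)$ and
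\[
b_t=\sum_{i,j}\Theta_{ij}^LD_iD_ju\int_0^\infty\ha_i'(v)\ha_j(v)\,dv+O(R^3\eta_t)=\hat b_t+O(R^3\eta_t),
\]
by symmetry in $i$ and $j$. For all other tasks, Lemma \ref{flow} gives
\[
\|\alpha_t-\ha_t\|^2+\|b_t-\hat b_t\|\le C\|\hat r_t\|^2\one\{\|\hat r_t\|>R\}+CR^2d_t^2 .
\]
Summing both cases and using the tail bound of Lemma \ref{fresh},
\begin{equation}\label{err}
\Big(\frac1m\sum_t\|\alpha_t-\ha_t\|^2\Big)^{1/2}+\frac1m\sum_t\|b_t-\hat b_t\|=O_P(\epsilon^{3/2}).
\end{equation}

\medskip\noindent\textbf{Next we find the drift of the readout.}
Lemma \ref{fresh} gives
\[
\E_{t-1}\ha_t\ha_t^\top=A(q_{t-1})+O(\epsilon^2),\qquad\E_{t-1}Z_t\ha_t=-\tr(K^{-1}\Sigma)\,u+O(\epsilon^2).
\]
For the second identity we use that $\E_{t-1}Z_tK^{-1}Z_t^\top$ is symmetric, with quadratic form $\tr(K^{-1}\Sigma)+o(1)$ on the unit sphere. By the same lemma and Cauchy--Schwarz, the diagonal of $\E_{t-1}\ha_{t,i}\ha_{t,j}(D_iD_j-\dot\Sigma_{ij}^LI)$ has Euclidean norm at most $CR^2$. Since $\|u\|_\infty\le\epsilon$,
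\[
\E_{t-1}\hat b_t=\tfrac12\tr(\Lambda A(q_{t-1}))\,u+O(\epsilon^{2/3}).
\]
A coordinatewise bound also gives $\|\E_{t-1}\hat b_t\|_4\le C\|u\|_4$.

Let $\xi_t$ be $Z_t\ha_t+\hat b_t$ minus its conditional mean. Then $\xi_t=Z_t\ha_t+O(R^2)$ and $\|\E_{t-1}\xi_t\xi_t^\top\|\le CR^4$. We have shown that
\begin{equation}\label{rec}
u_t=\Big(1-\frac{\gamma(q_{t-1})}m\Big)u_{t-1}+\frac{\xi_t+Z_te_t+e_t'}m,
\end{equation}
where the errors satisfy $(m^{-1}\sum_t\|e_t\|^2)^{1/2}+m^{-1}\sum_t\|e_t'\|=O_P(\epsilon^{2/3})$.

\medskip\noindent\textbf{Next we remove the stopping time.}
Each coordinate of $\xi_t$ has fourth moment at most $CR^8$. Burkholder's inequality gives $\E\max_t\|m^{-1}\sum_{s\le t}\xi_s\|_4^4\le CR^8/m$. Also $\|u_0\|_4=o_P(1)$. By \eqref{Z}, \eqref{err} and the $\ell^4$ bound on the drift,
\[
\|u_t\|_4\le O_P(\epsilon^{3/2})+\frac Cm\sum_{s<t}\|u_s\|_4
\]
uniformly in $t\le t_*$. Gronwall's inequality gives $\max_{t\le t_*}\|u_t\|_4=O_P(\epsilon^{3/2})$.

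By \eqref{Z} and \eqref{rec}, $\tilde u_t=u_0+m^{-1}\sum_{s\le t}(\xi_s-\gamma(q_{s-1})u_{s-1})$ stays within $O_P(\epsilon^{2/3})$ of $u_t$. Expand the increments of $\|\tilde u_t\|^2$. The martingale $m^{-1}\sum_s\langle\tilde u_{s-1},\xi_s\rangle$ has variance $o(1)$. Moreover $\|\xi_s\|^2/m=\ha_s^\top\Sigma\ha_s+o(1)$, and $\ha_s^\top\Sigma\ha_s$ is bounded with conditional mean $a(q_{s-1})+O(\epsilon^2)$. Thus, uniformly in $t\le t_*$,
\[
q_t=1+\frac1m\sum_{s<t}\big(a(q_s)-2q_s\gamma(q_s)\big)+O_P(\epsilon^{2/3}),
\]
and Gronwall's inequality gives $q_t=q(t/m)+O_P(\epsilon^{2/3})$. These two estimates show that $\limsup_m\Prob(t_*<T)\to0$ as $\epsilon\to0$. They also let us replace $\gamma(q_{t-1})$ in \eqref{rec} by $\gamma_t=\gamma(q(t/m))$, with the same bound on the errors.

\medskip\noindent\textbf{Lastly we compute the forgetting.}
Work on $\{t_*=T\}$. Let $\tilde Z_s=\sigma(H^L(\theta_s,X_s))$, so that $\tilde Z_s^\top u_s=y$ and $\|\tilde Z_s-Z_s\|_F\le C\rho_s$. For $\ell<L$, the derivation of \eqref{old} involves only the first $L$ layers and remains valid. With \eqref{lip} it gives
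\begin{equation}\label{kept}
\sum_s\|\sigma(H^L(\theta_T,X_s))-\tilde Z_s\|_F^2=o_P(m).
\end{equation}
Since the $u_s$ are bounded, this proves the claim about the old readouts.

Let $\lambda_t=\prod_{j=t+1}^T(1-\gamma_j/m)=\lambda(t/m,\tau)+o(1)$. By \eqref{rec},
\[
u_T=\lambda_su_s+M_s+w_s,\qquad M_s=\frac1m\sum_{t>s}\lambda_t\xi_t,\qquad w_s=\frac1m\sum_{t>s}\lambda_t(Z_te_t+e_t').
\]
By \eqref{Z}, both $\max_s\|w_s\|$ and $(m^{-1}\sum_s\|Z_s^\top w_s\|^2)^{1/2}$ are $O_P(\epsilon^{2/3})$. Also $\E_s\|(\tilde Z_s-Z_s)^\top M_s\|^2\le CR^4\|\tilde Z_s-Z_s\|_F^2/m$. Together with \eqref{kept}, these give
\[
f(\theta_T,X_s)-y=(\lambda_s-1)y+Z_s^\top M_s
\]
up to errors whose root mean square over $s$ is $O_P(\epsilon^{2/3})$.

We square this and average over $s$. The cross term is a bounded multiple of $m^{-2}\sum_t\lambda_t\langle\sum_{s<t}(\lambda_s-1)Z_sy,\xi_t\rangle$, whose variance is $O(R^4/m)$. For the last term, apply Lemma \ref{pyth} to the differences $\xi_t/m$, with $U_t=\lambda_t[Z_1,\dots,Z_{t-1},0,\dots,0]^\top/\sqrt m$ and $\beta=CR^4/m^2$. This gives
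\[
\frac1m\sum_s\|Z_s^\top M_s\|^2=\frac1m\sum_t\lambda_t^2\,\ha_t^\top\Big(\frac1{m^2}\sum_{s<t}Z_t^\top Z_sZ_s^\top Z_t\Big)\ha_t+o_P(1).
\]
Condition on $\theta_0$ and on a $Z_t$ that satisfies the third bound in \eqref{Z}. The matrices $Z_t^\top Z_sZ_s^\top Z_t/m$, $s<t$, are then i.i.d. By Lemma \ref{fresh} they are asymptotically uniformly integrable, with mean $(\tr\Sigma)\Sigma+o(1)=n\Sigma+o(1)$. So the matrix in parentheses is $(nt/m)\Sigma+o(1)$ in $L^1$, uniformly in $t$. Since $\|\ha_t\|\le CR$, we may substitute this value and then replace $\ha_t^\top\Sigma\ha_t$ by its conditional mean. We obtain
\[
F_T=\frac1\tau\int_0^\tau\Big[(1-\lambda(s,\tau))^2\frac{\|y\|^2}n+s\,\lambda(s,\tau)^2a(q(s))\Big]ds+O_P(\epsilon^{2/3}).
\]
Finally, $\partial_s(\lambda^2q)=\lambda^2a(q)$. Integrating by parts and letting $\epsilon\to0$ gives \eqref{curve}.
\end{proof}

\end{document}
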